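\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\gap}{gap}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
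\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lg}{\mathfrak L}

\title{Minimax-Optimal Policy Optimization for Every Solvable\\ Linear-Quadratic Graphon Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy optimization is known to find the Nash equilibrium of a continuous-time linear-quadratic graphon mean field game under a short-horizon contraction condition, using $O(\log^2(1/\eps))$ gradient steps for accuracy $\eps$. We give a policy optimization algorithm that converges whenever an equilibrium exists. The horizon and the square-integrable graphon are arbitrary, the equilibrium need not be unique, and the evaluations may be inexact. The algorithm takes $(1+o(1))\log(1/\eps)/\log\log(1/\eps)$ gradient steps. We also determine how often the graphon aggregate has to be evaluated. Over graphons of $L^2$-norm at most $w$ with uniformly bounded conditioning, the minimax error after $N$ approximate evaluations is $((1+o(1))\rho w/\sqrt{2N})^N$, where $\rho>0$ is the spectral radius of a single player's best response operator. Our algorithm attains this rate, and the lower bound holds for all adaptive randomized algorithms. The proofs combine a Volterra decomposition of the best response with separate Krylov approximations in the time and player variables.
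\end{abstract}

\section{Introduction}

Graphon mean field games (GMFGs) describe large populations in which each player responds to its own weighted average of the others \cite{CH}. The weights are given by a kernel $W$, the graphon. A learning algorithm for such a game pays for two things: improving individual policies, and finding out through the network how these policies affect the other players. It is natural to ask which games can be solved in this way, and at what cost.

For finite-horizon linear-quadratic GMFGs (LQ-GMFGs) in continuous time, Plank and Zhang \cite{PZ} gave the first answer. Their algorithm alternates policy gradient (PG) steps with updates of the graphon aggregate. Their main result \cite[Theorem 2.10]{PZ} shows that it reaches the Nash equilibrium (NE) to accuracy $\eps$ in $O(\log(1/\eps))$ outer iterations and $O(\log^2(1/\eps))$ gradient steps. The result assumes two smallness conditions \cite[Assumption 2.9]{PZ}. One restricts the horizon, even when the players do not interact. The other makes the outer iteration a contraction. Some restriction is unavoidable for that algorithm, since it can diverge on a game with a unique NE (Section \ref{sec:examples}).

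\paragraph{Our work.}
We remove both conditions, lower both complexities, and prove that the resulting number of aggregate evaluations is optimal. Write
\[
\Lg(\eps)\coloneqq\frac{\log(1/\eps)}{\log\log(1/\eps)} .
\]
\begin{itemize}
\item We propose a policy optimization method (Algorithm \ref{algo}) that converges to the set of NEs of \emph{every LQ-GMFG that has an NE} (Theorem \ref{thm:main}). No contraction, monotonicity, potential structure or uniqueness is assumed. The policy converges uniformly in time, and evaluation errors enter the final error linearly.

\item Accuracy $\eps$ requires $(1+o(1))\Lg(\eps)$ gradient steps and at most $(2+o(1))\Lg(\eps)$ aggregate evaluations. With $d$ the state dimension, each intercept step uses at most $d$ single-player gradients, instead of one for every player.

\item The error bound adapts to the singular values of the graphon, which the algorithm need not know. For a graphon of rank $r$, any accuracy is reached with $r+1$ aggregate evaluations.

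\item We prove a matching lower bound for all adaptive randomized algorithms that access the graphon through approximate aggregates (Theorem \ref{thm:lower}). Together, the bounds identify the minimax error after $N$ evaluations as
\[
\Big((1+o(1))\frac{\rho w}{\sqrt{2N}}\Big)^N ,
\]
including the constant in the base (Corollary \ref{cor:minimax}). Here $w$ bounds $\|W\|_{L^2(I^2)}$ and $\rho>0$ is the spectral radius of the best response operator. The count $(2+o(1))\Lg(\eps)$ remains optimal for graphons with values in $[0,1]$.
\end{itemize}

\paragraph{Our approaches.}
The equilibrium mean solves a linear equation $\mu=b+(\W\otimes\cL)\mu$. The graphon operator $\W$ acts on the player variable, the best response operator $\cL$ acts on the time variable, and $b$ has rank at most $d$. Once the slope of the policy is accurate, a single preconditioned PG step evaluates $\cL$. We use such steps to build a space of paths, use aggregate evaluations to build a space of functions of the player label, and minimize the equilibrium residual over the tensor product of the two spaces.

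The main difficulty is to show that this product contains a good approximate equilibrium, although the equation may be singular and both spaces are built from inexact data. In the time variable, we write $\cL$ as a Volterra operator plus an operator whose range consists of the responses to initial conditions. Every equilibrium is then given by a power series with factorially decaying coefficients. In the player variable, we represent one equilibrium as a contour integral of resolvents of $\W$. The contour can be kept outside any disc of radius less than $1/\rho$, which produces the constant $\rho$. The symmetry of $W$ produces the factor $\sqrt2$.

For the lower bound, we hide a chain of interactions in successively finer binary digits of the player label, so that each evaluation reveals one link. We show that the equilibrium policy, as a function of the interaction strength, always has a pole of modulus $1/\rho$. This pole forces the policy to depend on the links that have not been revealed.

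\paragraph{Most related works.}
Our results connect two lines of research.

\vspace{2mm}
\noindent\textit{Policy optimization and learning in GMFGs.}
The model, the policy class, the cost decomposition and the gradient formulas are those of \cite{PZ}, which builds on \cite{Fazel,GRZ,Wang}. Our slope update is Kleinman's iteration \cite{Kleinman}, called the Gauss--Newton PG method in \cite{Fazel}. In later work, Plank and Zhang \cite{PZ2} study independent PG in finite-player LQ games with a convex $\alpha$-potential. They obtain linear convergence to an NE for symmetric interactions, and to an approximate NE otherwise. Guarantees for discrete-time GMFGs use contraction \cite{CK} or monotonicity \cite{Fabian,ZTWY}. Zhu and Gao \cite{ZG} learn infinite-horizon network LQ mean field games from trajectory data, through algebraic Riccati equations.

Well-posedness of LQ-GMFGs is studied in \cite{ACL,GCH,Xu}. We use the decomposition along eigenfunctions of the graphon from \cite{GCH}. Reducing the resulting boundary value problems to matrix equations is also standard; see \cite{HZ} for homogeneous players. We know of no earlier policy optimization guarantee that covers all solvable LQ-GMFGs, and of no earlier oracle lower bound for these games.

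\vspace{2mm}
\noindent\textit{Krylov methods and oracle complexity.}
Minimizing a residual over a product of two Krylov spaces is a known method for matrix equations \cite{HR,JK}. Superlinear convergence for compact perturbations of the identity was quantified by Winther \cite{Winther} and Moret \cite{Moret}, and Lemma \ref{lem:krylov} is a variant of Moret's estimate. We also borrow the use of contour integrals from \cite{HL}, and the view of an inexact Krylov process as an exact one for a perturbed operator from \cite{SS}. Lower bounds by resisting oracles and tridiagonal chains are classical \cite{Nem,Nes}; see \cite{DEM} for recent lower bounds against randomized linear solvers. Our bounded hard instances use a complex Riesz product \cite{Zygmund}. What is new here is the treatment of singular games, the exact rate, and a lower bound in which the dynamics and costs are fixed and only the graphon varies.

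\paragraph{Notation.}
Let $I=[0,1]$, and let $e_1,\dots,e_d$ be the standard basis of $\R^d$. We write $\|\cdot\|_\infty$ for the (essential) supremum norm on $[0,T]$. For a function $f=(f^\alpha_t)$ of label and time, set
\[
\|f\|_{\cC}\coloneqq\sup_{t\in[0,T]}\|f_t\|_{L^2(I)},\qquad
\|f\|_{L^2_B}^2\coloneqq\int_0^T\|f_t\|^2_{L^2(I)}\,dt .
\]
The operator and Hilbert--Schmidt norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$. If $\mathcal M$ maps a Hilbert space to continuous paths, then $\|\mathcal M\|_{\to\infty}\coloneqq\sup_{\|u\|\le1}\|\mathcal Mu\|_\infty$. The orthogonal projection onto $\sV$ is $\Pi_{\sV}$, and $\sV\ominus\sV'$ is the orthogonal complement of $\sV'$ in $\sV$. The Moore--Penrose inverse of a matrix $\Delta$ is $\Delta^\dagger$. Real spaces and operators are complexified without change of notation.

\section{Problem formulation and main results}

We first recall the game and write its equilibrium condition as an operator equation. We then describe the algorithm and state the upper and lower bounds. All proofs are in Section \ref{sec:analysis}.

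\subsection{Mathematical setup of LQ-GMFGs}

\paragraph{LQ-GMFG and its NEs.}
A graphon is a symmetric function $W\in L^2(I^2)$. The operator $\W f(\alpha)=\int_IW(\alpha,\beta)f(\beta)\,d\beta$ is self-adjoint on $L^2(I)$, and $\|\W\|_{\HS}=\|W\|_{L^2(I^2)}$. Its singular values are denoted by $s_1\ge s_2\ge\cdots$. It acts on vector-valued functions componentwise.

Player $\alpha\in I$ has a square-integrable initial state $\xi^\alpha\in\R^d$ and an independent Brownian motion $\mathsf B^\alpha$. The initial means $m^\alpha=\mathbb E[\xi^\alpha]$ form a function $m\in L^2(I,\R^d)$, with components $m_1,\dots,m_d$. Given an aggregate $Z^\alpha$, the player chooses a square-integrable $\R^k$-valued control $U^\alpha$, progressively measurable for the filtration of $(\xi^\alpha,\mathsf B^\alpha)$. Its state and cost are
\begin{align}
dX^\alpha_t&=(AX^\alpha_t+BU^\alpha_t+\bar AZ^\alpha_t)\,dt+D\,d\mathsf B^\alpha_t,\qquad X^\alpha_0=\xi^\alpha,\label{eq:state}\\
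J^\alpha(U^\alpha,Z^\alpha)&=\mathbb E\Big[\int_0^T\big(|X^\alpha_t-HZ^\alpha_t|_Q^2+|U^\alpha_t|_R^2\big)\,dt+|X^\alpha_T-\bar HZ^\alpha_T|^2_{\bar Q}\Big],\label{eq:cost}
\end{align}
where $|x|_Q^2=x^\top Qx$. As in \cite{PZ}, the matrices $A,\bar A,B,D,H,Q,R$ are continuous functions of time, $\bar H$ and $\bar Q$ are constant, $Q,\bar Q\succcurlyeq0$, and $R\succ0$. We call these matrices and $T$ \emph{the coefficients}. They are fixed throughout, so a game is specified by $(W,m)$.

\begin{definition}
A pair $(U^*,Z^*)$ with $Z^*\in\cC([0,T],L^2(I,\R^d))$ is an NE if $U^{*,\alpha}$ minimizes $J^\alpha(\cdot,Z^{*,\alpha})$ for a.e.\ $\alpha$, the resulting state means $\mu^*$ lie in $\cC([0,T],L^2(I,\R^d))$, and $Z^*_t=\W\mu^*_t$ for all $t$.
\end{definition}

\paragraph{Characterization of NEs.}
The Riccati equation
\[
\dot P^*+A^\top P^*+P^*A-P^*BR^{-1}B^\top P^*+Q=0,\qquad P^*_T=\bar Q,
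\]
has a unique solution on $[0,T]$ \cite[Chapter 6, Theorem 7.2]{YZ}. Set $K^*=-R^{-1}B^\top P^*$ and $A_*=A+BK^*$. We regard paths as elements of the Hilbert space
\[
\cE\coloneqq L^2([0,T],dt+\delta_T;\R^d),\qquad \|u\|_{\cE}^2=\int_0^T|u_t|^2dt+|u_T|^2,
\]
and families of paths as elements of $\cH\coloneqq L^2(I,\cE)=L^2(I)\otimes\cE$. For $u\in\cE$, let $S$ and $y$ solve
\begin{equation}\label{eq:BR}
\begin{aligned}
-\dot S&=A_*^\top S+(P^*\bar A-QH)u,& S_T&=-\bar Q\bar Hu_T,\\
\dot y&=A_*y-BR^{-1}B^\top S+\bar Au,& y_0&=0,
\end{aligned}
\end{equation}
and define $\cG u\coloneqq-R^{-1}B^\top S$ and $\cL u\coloneqq y$.\footnote{The terminal condition for $S$ is printed with the opposite sign in \cite[(2.5d)]{PZ}. Our sign is derived in Section \ref{sec:BR}.} Both operators are bounded from $\cE$ to continuous paths. Let $\dot Y=A_*Y$ with $Y_0=I_d$, and view $Y$ as the injective map $x\mapsto(Y_tx)_t$ from $\R^d$ to $\cE$.

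\begin{proposition}\label{prop:NE}
The state means of the NEs are exactly the solutions $\mu^*\in\cH$ of
\begin{equation}\label{eq:fixed}
\mu^*=b+(\W\otimes\cL)\mu^*,\qquad b\coloneqq\sum_{i=1}^dm_i\otimes Ye_i .
\end{equation}
The corresponding controls are $U^{*,\alpha}_t=K^*_tX^{*,\alpha}_t+G^{*,\alpha}_t$, with $G^*=(\W\otimes\cG)\mu^*$.
\end{proposition}

We identify an NE with $(K^*,G^*,\mu^*)$. Let $\rho$ be the spectral radius of $\cL$ on $\cE$, and define the set of \emph{critical interaction strengths}
\[
\Lambda\coloneqq\{z\in\mathbb C:\ \id-z\cL\text{ is not invertible}\}.
\]
Both depend only on the coefficients. The set $\Lambda$ has no finite accumulation point (Lemma \ref{lem:volterra}). It is empty if $\rho=0$, and $\min_{c\in\Lambda}|c|=1/\rho$ otherwise. We measure the conditioning of a game by
\[
\gap(W)\coloneqq\inf\{|\lambda-c|:\ \lambda\in\sigma(\W)\setminus\Lambda,\ c\in\Lambda\},\qquad\inf\emptyset=\infty .
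\]

\begin{remark}[\textbf{The gap is always positive}]\label{rmk:gap}
Since $0\notin\Lambda$ and $\W$ is compact, $\sigma(\W)\cap\Lambda$ consists of isolated points of $\sigma(\W)$. Hence $\sigma(\W)\setminus\Lambda$ is compact and disjoint from the closed set $\Lambda$, and $\gap(W)>0$ for every graphon. Eigenvalues that belong to $\Lambda$ are allowed. They occur exactly when \eqref{eq:fixed} is singular.
\end{remark}

\subsection{Policy optimization algorithm for LQ-GMFGs}

\paragraph{Policy class and gradients.}
Following \cite{PZ}, player $\alpha$ uses the policy $(t,x)\mapsto K_tx+G^\alpha_t$, with a common slope $K$ and an individual intercept $G^\alpha$. Let $\mu(K,G,Z,x)$ be the solution of
\begin{equation}\label{eq:mean}
\dot\mu=(A+BK)\mu+BG+\bar AZ,\qquad\mu_0=x,
\end{equation}
and let
\[
J_2(K,G,Z,x)\coloneqq\int_0^T\big(|\mu_t-HZ_t|^2_Q+|K_t\mu_t+G_t|_R^2\big)\,dt+|\mu_T-\bar HZ_T|_{\bar Q}^2 .
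\]
By \cite[Theorem 2.3]{PZ}, the cost of the policy is $J^\alpha_1(K)+J_2(K,G^\alpha,Z^\alpha,m^\alpha)$, where $J_1^\alpha$ is the contribution of the state covariance $\vartheta^{K,\alpha}$. The gradients are \cite[Section 2.2]{PZ}
\begin{equation}\label{eq:grad}
\nabla_KJ^\alpha_1=\mathcal D(K)\vartheta^{K,\alpha},\qquad\mathcal D(K)\coloneqq2(B^\top P^K+RK),\qquad\nabla_GJ_2=B^\top\zeta+2R(K\mu+G),
\end{equation}
where
\begin{align}
-\dot P^K&=(A+BK)^\top P^K+P^K(A+BK)+Q+K^\top RK,&P^K_T&=\bar Q,\label{eq:lyap}\\
-\dot\zeta&=(A+BK)^\top\zeta+2Q(\mu-HZ)+2K^\top R(K\mu+G),&\zeta_T&=2\bar Q(\mu_T-\bar HZ_T).\label{eq:adjoint}
\end{align}
Thus $\mathcal D(K)$ is the covariance-normalized gradient of \cite{PZ}. It is defined even when the covariance is singular, and we make no assumption on the covariance.

\paragraph{The algorithm.}
We precondition both gradients by $(2R)^{-1}$. The slope is updated by
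\begin{equation}\label{eq:slope}
K^{(\ell+1)}=K^{(\ell)}-(2R)^{-1}\mathcal D(K^{(\ell)}).
\end{equation}
With the slope fixed, a representative player takes one PG step from the zero intercept against each of a small number of aggregate paths. The resulting state means supply the next paths. In the same way, the aggregates of a small number of functions of the label supply the next such functions. A regularized least squares problem then determines how each player combines the computed intercepts. The symbol $\approx$ marks evaluations that may be inexact.

\begin{algorithm}[H]
\caption{Subspace policy optimization for LQ-GMFGs}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} tolerance $\eps>0$, iteration numbers $L^K,L^G,N$, initial slope $K^{(0)}\in L^\infty([0,T],\R^{k\times d})$.
\STATE Run \eqref{eq:slope} for $L^K$ steps and set $K\coloneqq K^{(L^K)}$.
\STATE Evaluate $\hat Ye_i\approx\mu(K,0,0,e_i)$ for $i\le d$. Set $\sU_0\coloneqq\{0\}$ and $\sU_1\coloneqq\spn\{\hat Ye_i\}_{i\le d}\subset\cE$.
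\FOR{$\ell=1,\dots,L^G$}
\STATE For each $u$ in an orthonormal basis of $\sU_\ell\ominus\sU_{\ell-1}$, evaluate
\[
\hat\cG u\approx-(2R)^{-1}\nabla_GJ_2(K,0,u,0),\qquad\hat\cL u\approx\mu(K,\hat\cG u,u,0).
\]
\STATE Let $\sU_{\ell+1}$ be the span of $\sU_\ell$ and these paths $\hat\cL u$.
\ENDFOR
\STATE Set $\sV_0\coloneqq\{0\}$ and $\sV_1\coloneqq\spn\{m_i\}_{i\le d}\subset L^2(I)$.
\FOR{$n=1,\dots,N$}
\STATE For each $v$ in an orthonormal basis of $\sV_n\ominus\sV_{n-1}$, evaluate $\hat\W v\approx\W v$.
\STATE Let $\sV_{n+1}$ be the span of $\sV_n$ and these functions $\hat\W v$.
\ENDFOR
\STATE Extend $\hat\cG,\hat\cL$ linearly to $\sU\coloneqq\sU_{L^G}$, and $\hat\W$ to $\sV\coloneqq\sV_N$. With $\hat b\coloneqq\sum_im_i\otimes\hat Ye_i$, compute
\[
\hat x\coloneqq\argmin_{x\in\sV\otimes\sU}\Theta(x),\qquad\Theta(x)\coloneqq\|x-\hat b-(\hat\W\otimes\hat\cL)x\|_{\cH}^2+\eps^2\|x\|_{\cH}^2 .
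\]
\STATE \textbf{Return:} $K$, \ $G\coloneqq(\hat\W\otimes\hat\cG)\hat x$, \ $\mu\coloneqq\hat b+(\hat\W\otimes\hat\cL)\hat x$.
\end{algorithmic}
\end{algorithm}

The evaluations of $\hat Ye_i$, $\hat\cG u$ and $\hat\cL u$ return continuous paths, and we measure their errors in $\|\cdot\|_\infty$. We measure the error of $\hat\W v$ in $L^2(I)$. A run is \emph{$\eps$-accurate} if the squares of all these errors sum to at most $\eps^2$. The errors are otherwise arbitrary.

\begin{remark}[\textbf{Cost of the algorithm}]
Each basis in the two loops has at most $d$ elements. An intercept step therefore uses at most $d$ single-player gradients. The functions $v$ of one iteration are the components of a single $\R^d$-valued flow that is constant in time. So the second loop evaluates $N$ graphon aggregates, as many as $N$ outer iterations of \cite[Algorithm 1]{PZ}. The mean field oracle of \cite{PZ}, which solves the coupled dynamics of the whole population, is not needed. In exchange, the algorithm stores its bases, computes inner products over the population, and solves one least squares problem with at most $d^2NL^G$ unknowns. It is a coordinated method rather than an independent learning rule.
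\end{remark}

\begin{remark}[\textbf{Unknown graphons}]
Suppose that $W$ is unknown, but the aggregate $Z$ generated by a deployed policy can be observed. Suppose also that $B(t_0)\beta\ne0$ for some $t_0<T$ and $\beta\in\R^k$. Given $v_1,\dots,v_d\in L^2(I)$, deploy the zero slope and the intercept that equals $h^{-1}v_i(\alpha)\beta$ on $[t_0+(i-1)h,t_0+ih)$ and zero elsewhere. By Gronwall's inequality, the population mean is bounded uniformly in $h$. Hence $Z_{t_0+ih}-Z_{t_0+(i-1)h}\to(\W v_i)B(t_0)\beta$ in $L^2(I,\R^d)$ as $h\to0$. One deployment thus implements one iteration of the second loop to any accuracy.
\end{remark}

\subsection{Convergence of the policy optimization algorithm}

\paragraph{Convergence of the slope parameter.}
The following is the finite-horizon form of Kleinman's theorem \cite{Kleinman}. We include its proof for completeness.

\begin{proposition}\label{prop:slope}
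There is $\ell_0\ge1$, depending only on the coefficients and $K^{(0)}$, such that the iterates \eqref{eq:slope} satisfy $\|K^{(\ell)}-K^*\|_\infty\le2^{-2^{\ell-\ell_0}}$ for all $\ell\ge\ell_0$.
\end{proposition}

\paragraph{Convergence to an NE policy.}
The rate is governed by
\[
\pi_N(W)\coloneqq\min\Big\{\Big(\frac{\|W\|_{L^2(I^2)}}{\sqrt{2N}}\Big)^N,\ s_1s_2\cdots s_N\Big\}.
\]
Let $c_0>0$ be the constant of Lemma \ref{lem:volterra}, which depends only on the coefficients.

\begin{theorem}\label{thm:main}
Let $w,g>0$ and $\bar\rho>\rho$. There is a constant $C$, depending only on $w,g,\bar\rho$ and the coefficients, with the following property. Let $(W,m)$ be a game that has an NE, with $\|W\|_{L^2(I^2)}\le w$ and $\gap(W)\ge g$. Let $\eps\in(0,1/2]$ and $N\ge1$, and suppose that
\begin{equation}\label{eq:param}
L^K\ge\ell_0+\log_2\log_2(1/\eps),\qquad\frac{(c_0w)^{L^G}}{L^G!}\le\eps .
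\end{equation}
Then for every $\eps$-accurate run of Algorithm \ref{algo} there is an NE $(K^*,G^*,\mu^*)$ such that
\begin{equation}\label{eq:main}
\|K-K^*\|_\infty\le\eps,\qquad
\|G-G^*\|_{\cC}+\|\mu-\mu^*\|_{\cC}\le C\|m\|_{L^2(I)}\big(\bar\rho^N\pi_N(W)+\eps\big).
\end{equation}
\end{theorem}

By Remark \ref{rmk:gap}, every graphon satisfies the hypotheses for some $w$ and $g$. These two numbers only describe the uniformity of $C$, and existence of an NE is the sole assumption on the game. If there are several NEs, \eqref{eq:main} bounds the distance to the set of NEs.

By Stirling's formula, both errors in \eqref{eq:main} are $O(\eps)$ for suitable choices
\[
L^K=O(\log\log(1/\eps)),\qquad L^G=(1+o(1))\Lg(\eps),\qquad N=(2+o(1))\Lg(\eps).
\]
These asymptotics are for $\eps\to0$ with the coefficients, $w$ and $g$ fixed. We have not optimized $C$, which can be large for long horizons, strong interactions or small gaps.

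\subsection{Optimality of the convergence rate}

\begin{definition}\label{def:oracle}
An \emph{$N$-round algorithm} knows the coefficients and $m$, and has a random seed. In round $n=1,\dots,N$ it chooses a flow $f^{(n)}\in\cC([0,T],L^2(I,\R^d))$ and a tolerance $\omega_n>0$, and receives $Z^{(n)}$ with
\[
\|Z^{(n)}-\W f^{(n)}\|_{\cC}\le\omega_n .
\]
It then outputs an intercept $G\in L^2([0,T],L^2(I,\R^k))$. All choices are measurable functions of the seed and the earlier answers. An \emph{oracle} for $W$ is any measurable rule $(n,f^{(n)},\omega_n)\mapsto Z^{(n)}$ that respects the tolerance.
\end{definition}

Computation is unrestricted, and so are gradients and best responses against given aggregates. The tolerances may be arbitrarily small. They must be positive for the question to be meaningful, because the exact aggregate of one flow whose values span a dense subspace determines $W$.

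\begin{theorem}\label{thm:lower}
Suppose $\rho>0$. Let $w>0$, $g\in(0,1/\rho)$, $p\in(0,2]$ and $0<\theta\le\min\{w,1/\rho-g\}$. There are $c_1>0$, integers $\nu,N_0\ge0$, and $m$ with $\|m\|_{L^2(I)}=1$ such that the following holds. Let $N\ge N_0$ and $M=N+\nu+1$, and consider any one of the cases
\begin{enumerate}[(i)]
\item $\|W\|_{L^2(I^2)}\le w$, with $a=w/\sqrt{2M}$;
\item $\sum_js_j^p\le w^p$, with $a=w/(2(M+1)^{1/p})$;
\item $0\le W\le\theta$, with $a=\theta/(8\sqrt M)$.
\end{enumerate}
For every $N$-round algorithm there are a step graphon $W$ satisfying the stated constraint and an oracle for $W$ such that $\gap(W)\ge g$, the game $(W,m)$ has a unique NE, and
\[
\mathbb P\big(\|G-G^*\|_{L^2_B}\ge c_1(\rho a)^M\big)\ge9/10 .
\]
\end{theorem}

For $p\in(0,2]$, let $\mathfrak G_p(w,g)$ be the class of games that have an NE and satisfy $\sum_js_j^p\le w^p$, $\gap(W)\ge g$ and $\|m\|_{L^2(I)}\le1$. For $p=2$ the first constraint reads $\|W\|_{L^2(I^2)}\le w$. Let $\mathfrak G_{[0,1]}(g)$ consist of the games in $\mathfrak G_2(1,g)$ with $0\le W\le1$.

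The \emph{minimax error} $\mathsf e_N(\mathfrak G)$ of a class $\mathfrak G$ is the infimum of all $\delta$ for which some $N$-round algorithm has the following guarantee: for every game in $\mathfrak G$ and every oracle, with probability at least $1/2$, the output is within $\delta$ of an NE intercept in $\|\cdot\|_{L^2_B}$.

\begin{corollary}\label{cor:minimax}
Suppose $\rho>0$, and let $w>0$ and $g\in(0,1/\rho)$. Then
\[
\mathsf e_N(\mathfrak G_2(w,g))=\Big((1+o(1))\frac{\rho w}{\sqrt{2N}}\Big)^N\qquad\text{as }N\to\infty .
\]
As $\eps\to0$, the least $N$ with $\mathsf e_N(\mathfrak G)\le\eps$ is $(p+o(1))\Lg(\eps)$ for $\mathfrak G=\mathfrak G_p(w,g)$, and $(2+o(1))\Lg(\eps)$ for $\mathfrak G=\mathfrak G_{[0,1]}(g)$. Algorithm \ref{algo} attains all these rates.
\end{corollary}

If $\rho=0$, Theorem \ref{thm:main} gives $\mathsf e_N(\mathfrak G_2(w,g))=(o(1)/\sqrt N)^N$, so the assumption $\rho>0$ is needed for a lower bound of this order.

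\begin{remark}[\textbf{Scope of the lower bound}]
If $\bar A\equiv0$, the mean field oracle of \cite{PZ} does not depend on $W$. Theorem \ref{thm:lower} then also covers algorithms that call that oracle without limit. If $\bar A\not\equiv0$, the coupled population dynamics carry further information about $W$, and we claim no lower bound for algorithms that observe them.
\end{remark}

\section{Examples}\label{sec:examples}

\paragraph{Beyond contraction and uniqueness.}
Take $d=k=T=1$, $A=\bar A=Q=0$, $B=R=1$, $\bar Q=1/2$ and $\bar H=3$. Then
\[
P^*_t=\frac1{3-t},\qquad Y_t=1-\frac t3,\qquad(\cL u)_t=t\,u_T,\qquad\Lambda=\{1\},\qquad\rho=1 .
\]
Equation \eqref{eq:fixed} reduces to $\mu_T=\frac23m+\W\mu_T$. An NE therefore exists if and only if $m\perp\ker(\id-\W)$, and Theorem \ref{thm:main} covers all these games. The contraction constant in \cite[Assumption 2.9]{PZ} equals $6\|W\|_{L^2(I^2)}$, so that assumption requires $\|W\|_{L^2(I^2)}<1/6$.

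With exact inner loops, \cite[Algorithm 1]{PZ} performs $\mu^{(n+1)}_T=\frac23m+\W\mu^{(n)}_T$. For a constant graphon $W\equiv\lambda\ne1$, each iteration multiplies the error in $\int_I\mu^\alpha_T\,d\alpha$ by $\lambda$. The rate is thus exactly linear for $0<\lambda<1$. For $\lambda=2$ the NE is unique, but the iteration diverges. Damping with any weight $\eta>0$ does not help, since the multiplier becomes $1+\eta$. For $\lambda=1$ and $\int_Im^\alpha d\alpha=0$ there is a line of NEs. In all these cases $\pi_2(W)=0$, and Algorithm \ref{algo} needs at most two aggregate evaluations.

Case (iii) of Theorem \ref{thm:lower} applies to this model with any $\theta<1/6$. Hence $(2+o(1))\Lg(\eps)$ evaluations are necessary in the worst case even under the contraction condition of \cite{PZ}.

\paragraph{Convergence with different graphons.}
The table lists numbers of aggregate evaluations that suffice for the four graphons used in the experiments of \cite{PZ}. They hold for all coefficients and initial means for which an NE exists.
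\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Graphon & Singular values & Sufficient $N$\\
\hline
Complete bipartite & $1/2,\ 1/2,\ 0,\dots$ & $3$\\
Threshold, $\mathbf 1_{\{\alpha+\beta\le1\}}$ & $2/((2j-1)\pi)$ & $(1+o(1))\Lg(\eps)$\\
Half, $\mathbf 1_{\{|\alpha-\beta|\ge1/2\}}$ & $1/((2j-1)\pi)$, each twice & $(1+o(1))\Lg(\eps)$\\
Uniform attachment, $1-\max\{\alpha,\beta\}$ & $4/((2j-1)\pi)^2$ & $(1/2+o(1))\Lg(\eps)$\\
\hline
\end{tabular}
\end{center}
The singular values follow from those of the integration operator on an interval. The threshold operator is integration on $[0,1]$ followed by a reflection, and the uniform attachment operator is its square. The off-diagonal blocks of the half graphon are integration operators on intervals of length $1/2$.

\section{Convergence analysis}\label{sec:analysis}

Section \ref{sec:BR} describes the best response operator and the set of NEs. Section \ref{sec:PG} treats the PG steps. Sections \ref{sec:time} and \ref{sec:player} approximate one NE in the time and player variables, and Section \ref{sec:final} combines the two approximations. Section \ref{sec:lower} proves the lower bound.

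In Sections \ref{sec:BR}--\ref{sec:final}, $C$ denotes a constant that depends only on $w,g,\bar\rho$ and the coefficients, and may change from line to line.

\subsection{Decomposition of the best response operator}\label{sec:BR}

Let $\mathcal S$ be a bounded operator from a closed subspace of $L^2(I)$ to $L^2(I)$, and let $\mathcal M$ map a closed subspace of $\cE$ boundedly to continuous paths. Applying first $\mathcal S\otimes\id$, and then $\mathcal M$ for each label, gives
\begin{equation}\label{eq:tensor}
\|(\mathcal S\otimes\mathcal M)x\|_{\cC}\le\|\mathcal S\|_{\op}\|\mathcal M\|_{\to\infty}\|x\|_{\cH}.
\end{equation}
By dominated convergence, $(\mathcal S\otimes\mathcal M)x$ is continuous in time with values in $L^2$. Note also that $\|x\|_{\cH}\le\sqrt{T+1}\,\|x\|_{\cC}$.

\begin{proof}[Proof of Proposition \ref{prop:NE}]
Fix a player and an aggregate $Z\in\cE$, and let $S$ solve \eqref{eq:BR} with $u=Z$. The function $X_t^\top P_t^*X_t+2S_t^\top X_t$ agrees at $t=T$ with the terminal cost, up to a term depending only on $Z_T$. Add its It\^o drift to the running cost. The terms containing $U$ are
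\[
|U|_R^2+2U^\top B^\top(P^*X+S)=|U-K^*X-\cG Z|_R^2-|B^\top(P^*X+S)|^2_{R^{-1}} .
\]
After this substitution, the equations for $P^*$ and $S$ cancel all terms containing $X$ outside the first square. Hence
\begin{equation}\label{eq:square}
J^\alpha(U,Z)=\mathrm{const}+\mathbb E\int_0^T|U_t-K^*_tX_t-(\cG Z)_t|_R^2\,dt,
\end{equation}
with a constant independent of $U$. The unique best response is therefore $U=K^*X+\cG Z$, and its state mean is $Ym^\alpha+\cL Z$. Imposing $Z=(\W\otimes\id)\mu^*$ gives \eqref{eq:fixed}. Conversely, a solution of \eqref{eq:fixed} in $\cH$ lies in $\cC([0,T],L^2(I,\R^d))$ by \eqref{eq:tensor}, and so defines an NE.
\end{proof}

We now replace the initial condition $y_0=0$ in \eqref{eq:BR} by a terminal condition. Define $\cT:\cE\to\R^d$ and $\cV:\cE\to\cE$ by
\[
\cT u\coloneqq Y_T^{-1}(\cL u)_T,\qquad\cV\coloneqq\cL-Y\cT .
\]

\begin{lemma}\label{lem:volterra}
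There is $c_0>0$, depending only on the coefficients, such that $\|\cV^j\|_{\op}\le c_0^j/j!$ for all $j\ge0$. Consequently,
\[
\Psi(z)\coloneqq(\id-z\cV)^{-1}Y=\sum_{j\ge0}z^j\cV^jY,\qquad\Delta(z)\coloneqq I_d-z\cT\Psi(z)
\]
are entire. Moreover:
\begin{enumerate}[(1)]
\item $\Lambda$ is the zero set of $\det\Delta$, and has no finite accumulation point;
\item $\id-z\cL$ has closed range for every $z\in\mathbb C$;
\item for $x\in\mathbb C^d$, the solutions of $(\id-z\cL)u=Yx$ are the paths $u=\Psi(z)x'$ with $\Delta(z)x'=x$;
\item $(\Psi(z)x)_T=Y_Tx$ for all $z$ and $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The path $y=\cV u$ solves $\dot y=A_*y+B\cG u+\bar Au$ with $y_T=0$, and $\|y\|_\infty\le C\|u\|_{\cE}$. Suppose that $u$ is continuous and $u_T=0$. Then $S_T=0$ in \eqref{eq:BR}, and Gronwall's inequality gives first $|S_t|\le C\int_t^T|u_s|\,ds$ and then $|(\cV u)_t|\le C\int_t^T|u_s|\,ds$. By induction, for all $u\in\cE$ and $j\ge1$,
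\[
|(\cV^ju)_t|\le C^j\frac{(T-t)^{j-1}}{(j-1)!}\|u\|_{\cE},
\]
where $C$ depends only on the coefficients. Since $j\le2^j$, the bound on $\|\cV^j\|_{\op}$ follows. Statement (4) holds because $(\cV u)_T=0$.

From $\cL=\cV+Y\cT$ we obtain
\[
\id-z\cL=(\id-z\cV)(\id-z\Psi(z)\cT),\qquad(\id-z\cL)\Psi(z)=Y\Delta(z).
\]
The factor $\id-z\cV$ is invertible. The factor $\id-z\Psi(z)\cT$ is a finite-rank perturbation of the identity, and is invertible if and only if $I_d-z\cT\Psi(z)$ is. As $\Delta(0)=I_d$, this proves (1) and (2).

If $(\id-z\cL)u=Yx$, then $(\id-z\cV)u=Y(x+z\cT u)$, so $u=\Psi(z)x'$ for some $x'$. Statement (3) now follows from the second identity and the injectivity of $Y$.
\end{proof}

Set
\[
F(z)\coloneqq\Psi(z)\Delta(z)^\dagger,\qquad z\in\mathbb C .
\]
Outside $\Lambda$, this is the meromorphic function $\Psi(z)\Delta(z)^{-1}=(\id-z\cL)^{-1}Y$.

Let $(\varphi_j)$ be an orthonormal basis of $L^2(I)$ with $\W\varphi_j=\lambda_j\varphi_j$, and write $m^{(j)}=\int_I\varphi_j(\alpha)m^\alpha d\alpha\in\R^d$. If $\|W\|_{L^2(I^2)}\le w$ and $\gap(W)\ge g$, then $\sigma(\W)$ is contained in the set
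\[
\Sigma\coloneqq\{\lambda\in[-w,w]:\ \lambda\in\Lambda\ \text{ or }\ \dist(\lambda,\Lambda)\ge g\},
\]
which does not depend on $W$.

\begin{lemma}\label{lem:stability}
Let $(W,m)$ be as in Theorem \ref{thm:main}. Then $\sup_{\lambda\in\Sigma}\|\Delta(\lambda)^\dagger\|_{\op}\le C$, and
\begin{equation}\label{eq:mucirc}
\mu^\circ\coloneqq\sum_j\varphi_j\otimes F(\lambda_j)m^{(j)}
\end{equation}
solves \eqref{eq:fixed}, with $\|\mu^\circ\|_{\cH}\le C\|m\|_{L^2(I)}$. For every $x\in\cH$ there is a solution $\mu^*$ of \eqref{eq:fixed} with
\begin{equation}\label{eq:errorbound}
\|x-\mu^*\|_{\cH}\le C\|x-b-(\W\otimes\cL)x\|_{\cH}.
\end{equation}
\end{lemma}

\begin{proof}
The set $\Sigma\cap\Lambda$ is finite. On the compact set $\Sigma\setminus\Lambda$, both $\Delta(\lambda)^{-1}$ and $(\id-\lambda\cL)^{-1}$ are continuous. This gives the bound on $\Delta^\dagger$. With Lemma \ref{lem:volterra}(2), it also gives
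\begin{equation}\label{eq:closedrange}
\dist(u,\ker(\id-\lambda\cL))\le C\|(\id-\lambda\cL)u\|_{\cE},\qquad u\in\cE,\ \lambda\in\Sigma .
\end{equation}

For $\mu^*=\sum_j\varphi_j\otimes u_j$, equation \eqref{eq:fixed} reads $(\id-\lambda_j\cL)u_j=Ym^{(j)}$ for all $j$. Since a solution exists, Lemma \ref{lem:volterra}(3) shows that $m^{(j)}$ is in the range of $\Delta(\lambda_j)$. Hence $\Delta(\lambda_j)\Delta(\lambda_j)^\dagger m^{(j)}=m^{(j)}$, and $F(\lambda_j)m^{(j)}$ solves the $j$-th equation. As $F$ is bounded on $\Sigma$, the claims about $\mu^\circ$ follow.

Finally, write $x-\mu^\circ=\sum_j\varphi_j\otimes y_j$, and let $y_j'$ be the orthogonal projection of $y_j$ onto $\ker(\id-\lambda_j\cL)$. Then $\mu^*=\mu^\circ+\sum_j\varphi_j\otimes y'_j$ solves \eqref{eq:fixed}. Applying \eqref{eq:closedrange} to each $y_j$ and summing the squares gives \eqref{eq:errorbound}.
\end{proof}

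\subsection{Convergence analysis for the policy gradient steps}\label{sec:PG}

\begin{proof}[Proof of Proposition \ref{prop:slope}]
For a bounded slope $K$, put $K^+=-R^{-1}B^\top P^K$. Then \eqref{eq:slope} reads $K^{(\ell+1)}=(K^{(\ell)})^+$. Moreover $P^{K^*}=P^*$, so $(K^*)^+=K^*$. Let $\Gamma_K(s,t)$ be the transition matrix of $A+BK$. Subtracting the equations \eqref{eq:lyap} for two slopes $K'$ and $K$ gives
\begin{equation}\label{eq:diff}
P^{K'}_t-P^K_t=\int_t^T\Gamma_{K'}(s,t)^\top\big[(K'-K^+)^\top R(K'-K^+)-(K-K^+)^\top R(K-K^+)\big]_s\,\Gamma_{K'}(s,t)\,ds .
\end{equation}
Taking $K'=K^+$ shows that $0\preccurlyeq P^{K^{(\ell+1)}}\preccurlyeq P^{K^{(\ell)}}$. Hence the slopes $K^{(\ell)}$ and their transition matrices are bounded uniformly in $\ell$.

Let $\delta_\ell(t)=|K^{(\ell)}_t-K^*_t|$, and take $(K,K')=(K^*,K^{(\ell)})$ in \eqref{eq:diff}. For constants $C_1,C_2$ depending on the coefficients and $K^{(0)}$, we obtain
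\[
\delta_\ell\le C_1,\qquad\delta_{\ell+1}(t)\le C_2\int_t^T\delta_\ell(s)^2\,ds .
\]
By induction, $\delta_\ell(t)\le C_1(C_1C_2(T-t))^\ell/\ell!$. The numbers $x_\ell=\max\{1,C_2T\}\|\delta_\ell\|_\infty$ therefore tend to zero, and they satisfy $x_{\ell+1}\le x_\ell^2$. It remains to choose $\ell_0\ge1$ with $x_{\ell_0}\le1/2$.
\end{proof}

Until the end of Section \ref{sec:final}, we fix a run as in Theorem \ref{thm:main}. By \eqref{eq:param}, the slope $K$ is continuous and $\|K-K^*\|_\infty\le\eps$. If $m=0$, the algorithm returns $G=0$ and $\mu=0$, and \eqref{eq:main} holds. Otherwise, rescaling $m$ leaves $\sU$ and $\sV$ unchanged, and rescales $\hat x$, $G$, $\mu$ and the solutions of \eqref{eq:fixed} by the same factor. We therefore assume $\|m\|_{L^2(I)}=1$.

The next lemma shows that one PG step evaluates the best response up to an error $O(\eps)$.

\begin{lemma}\label{lem:errors}
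We have $\|\hat\W-\W|_{\sV}\|_{\HS}\le\eps$ and
\[
\|\hat Y-Y\|_{\to\infty}+\|\hat\cG-\cG|_{\sU}\|_{\to\infty}+\|\hat\cL-\cL|_{\sU}\|_{\to\infty}\le C\eps .
\]
\end{lemma}

\begin{proof}
The functions $v$ used by the algorithm form an orthonormal basis of $\sV$, which gives the first bound. Define the linear operators
\[
Y_Kx=\mu(K,0,0,x),\qquad\cG_Ku=-(2R)^{-1}\nabla_GJ_2(K,0,u,0),\qquad\cL_Ku=\mu(K,\cG_Ku,u,0).
\]
Apply \eqref{eq:square} with zero noise and zero initial state. It gives $J_2(K^*,G,u,0)=\mathrm{const}+\int_0^T|G-\cG u|_R^2\,dt$. Hence $(Y_{K^*},\cG_{K^*},\cL_{K^*})=(Y,\cG,\cL)$.

The equations \eqref{eq:mean} and \eqref{eq:adjoint} are linear, are solved one after the other, and have coefficients that are polynomial in $K$. By Gronwall's inequality and \eqref{eq:grad}, the operators $Y_K,\cG_K,\cL_K$ are thus within $C\|K-K^*\|_\infty\le C\eps$ of $Y,\cG,\cL$ in $\|\cdot\|_{\to\infty}$.

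The paths $u$ used by the algorithm form an orthonormal basis of $\sU$. By the Cauchy--Schwarz inequality, $\|\hat\cG-\cG_K|_{\sU}\|_{\to\infty}\le\eps$, and likewise $\|\hat Y-Y_K\|_{\to\infty}\le\eps$. In the same way $\hat\cL$ is within $\eps$ of the operator $u\mapsto\mu(K,\hat\cG u,u,0)$, which is within $C\eps$ of $\cL_K|_{\sU}$.
\end{proof}

\subsection{Approximation in the time variable}\label{sec:time}

The algorithm never evaluates $\cV$. However, $\cV$ and $\cL$ differ by an operator with values in the range of $Y$, so they generate the same Krylov spaces from that range. This lets us use the power series of $\Psi$, even at critical eigenvalues.

\begin{proposition}\label{prop:time}
We have $\|\mu^\circ-(\id\otimes\Pi_{\sU})\mu^\circ\|_{\cH}\le C\eps$.
\end{proposition}

\begin{proof}
Since $\|\mu^\circ\|_{\cH}\le C$, we may assume that $\eps$ is smaller than any fixed positive constant. Put
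\[
\tilde\cV\coloneqq\cL+(\hat\cL-\cL)\Pi_{\sU}-\hat Y\cT .
\]
By Lemma \ref{lem:errors}, $\eta\coloneqq\|\tilde\cV-\cV\|_{\op}\le C\eps$. On $\sU$ we have $\tilde\cV=\hat\cL-\hat Y\cT$, and the range of $\hat Y$ is $\sU_1$. Hence $\tilde\cV\sU_\ell\subset\sU_{\ell+1}$ for $\ell\le L^G$, and $\tilde\cV^j\hat Y$ takes values in $\sU$ for $j<L^G$.

Lemma \ref{lem:volterra} gives $\|\cV^j\|_{\op}\le C_1(4w)^{-j}$ with $C_1=e^{4c_0w}$. Expand $\tilde\cV^j=(\cV+(\tilde\cV-\cV))^j$. A product with $l$ factors $\tilde\cV-\cV$ contains $l+1$ powers of $\cV$, and has norm at most $C_1^{l+1}\eta^l(4w)^{l-j}$. If $C_1\eta\le1/(4w)$, it follows that
\[
\|\tilde\cV^j-\cV^j\|_{\op}\le C_1\Big[\Big(\frac1{4w}+C_1\eta\Big)^j-\Big(\frac1{4w}\Big)^j\Big]\le C_1^2\,j\,\eta\,(2w)^{1-j}.
\]
Thus $\|\tilde\cV^j\hat Y-\cV^jY\|_{\op}\le C\eps(j+1)(2w)^{-j}$. For $|\lambda|\le w$, this bound and \eqref{eq:param} yield
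\[
\|(\id-\Pi_{\sU})\Psi(\lambda)\|_{\op}
\le\Big\|\Psi(\lambda)-\sum_{j<L^G}\lambda^j\tilde\cV^j\hat Y\Big\|_{\op}
\le C\eps\sum_{j\ge0}\frac{j+1}{2^j}+C\sum_{j\ge L^G}\frac{(c_0w)^j}{j!}\le C\eps .
\]
Apply this estimate to each term of \eqref{eq:mucirc}, and use the bound on $\Delta^\dagger$ from Lemma \ref{lem:stability}.
\end{proof}

\subsection{Approximation in the player variable}\label{sec:player}

We start with a resolvent estimate in the spirit of \cite{Moret}. Let $\mathcal S$ be a Hilbert--Schmidt operator, let $v$ be a vector, and put $\mathsf K_N=\spn\{v,\mathcal Sv,\dots,\mathcal S^{N-1}v\}$. If $v,\dots,\mathcal S^Nv$ are linearly independent, let $q_0,\dots,q_N$ be their Gram--Schmidt orthonormalization, and set
\[
a_j\coloneqq\langle q_j,\mathcal Sq_{j-1}\rangle>0,\qquad\mathsf a_N(\mathcal S,v)\coloneqq a_1\cdots a_N .
\]
Otherwise set $\mathsf a_N(\mathcal S,v)\coloneqq0$.

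\begin{lemma}\label{lem:krylov}
If $z\ne0$ and $\|(z-\mathcal S)^{-1}\|_{\op}\le\kappa$, then
\[
\dist\big((z-\mathcal S)^{-1}v,\mathsf K_N\big)\le\kappa\|v\|\,|z|^{-N}\exp\big(\kappa\|\mathcal S\|_{\HS}\sqrt N\big)\,\mathsf a_N(\mathcal S,v).
\]
\end{lemma}

\begin{proof}
In the linearly dependent case, $z-\mathcal S$ maps the finite-dimensional space $\mathsf K_N$ injectively into itself, hence onto itself. The distance is then zero.

In the other case, the distance is at most $\kappa\|v\|\dist(q_0,(z-\mathcal S)\mathsf K_N)$. In the basis $q_0,\dots,q_N$, the vectors $q_0,(z-\mathcal S)q_0,\dots,(z-\mathcal S)q_{N-1}$ form a triangular matrix with diagonal $1,-a_1,\dots,-a_N$. Let $\mathrm{vol}$ denote the square root of the Gram determinant. Then
\[
a_1\cdots a_N=\dist(q_0,(z-\mathcal S)\mathsf K_N)\cdot\upsilon,\qquad\upsilon\coloneqq\mathrm{vol}\big((z-\mathcal S)q_0,\dots,(z-\mathcal S)q_{N-1}\big).
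\]
The restriction of $(z-\mathcal S)^{-1}$ to $(z-\mathcal S)\mathsf K_N$ multiplies $N$-dimensional volumes by $1/\upsilon$. Let $f_1,\dots,f_N$ be an orthonormal basis of this space. By Hadamard's inequality and the identity $(z-\mathcal S)^{-1}=z^{-1}(\id+(z-\mathcal S)^{-1}\mathcal S)$,
\[
\frac1\upsilon\le\prod_{j=1}^N\|(z-\mathcal S)^{-1}f_j\|\le|z|^{-N}\prod_{j=1}^N(1+\kappa\|\mathcal Sf_j\|)\le|z|^{-N}\exp\big(\kappa\|\mathcal S\|_{\HS}\sqrt N\big).\qedhere
\]
\end{proof}

We apply the lemma to $\tilde\W\coloneqq\W+(\hat\W-\W)\Pi_{\sV}$, which need not be symmetric. It satisfies $\|\tilde\W-\W\|_{\HS}\le\eps$ and $\tilde\W\sV_n\subset\sV_{n+1}$ for $n\le N$. In particular,
\begin{equation}\label{eq:inclusion}
\spn\{m_i,\tilde\W m_i,\dots,\tilde\W^{N-1}m_i\}\subset\sV,\qquad i=1,\dots,d .
\end{equation}

\begin{lemma}\label{lem:product}
If $\bar\rho\eps\le1/2$, then $\bar\rho^N\mathsf a_N(\tilde\W,v)\le\bar\rho^N\pi_N(W)+C\eps$ for every $v\in L^2(I)$.
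\end{lemma}

\begin{proof}
We may assume that $q_0,\dots,q_N$ are defined. The matrix $(\langle q_i,\tilde\W q_{j-1}\rangle)_{i,j=1}^N$ is triangular with diagonal $a_1,\dots,a_N$. Its $j$-th singular value is at most that of $\tilde\W$, hence at most $s_j+\eps$. Therefore $a_1\cdots a_N\le\prod_{j\le N}(s_j+\eps)$.

Since $\W$ is self-adjoint, $2\sum_{j\le N}|\langle q_j,\W q_{j-1}\rangle|^2\le\|\W\|_{\HS}^2$. Thus $(\sum_ja_j^2)^{1/2}\le\|\W\|_{\HS}/\sqrt2+\eps$. The inequality of arithmetic and geometric means gives $a_1\cdots a_N\le(\|\W\|_{\HS}/\sqrt{2N}+\eps)^N$.

Both bounds have the form $\prod_{j\le N}(t_j+\eps)$, with $t_j\ge0$ and $\sum_jt_j^2\le w^2$. For one of them, $\prod_jt_j=\pi_N(W)$. Since $\bar\rho(t_j+\eps)\le\frac12e^{2\bar\rho t_j}$, we have
\[
\bar\rho^N\Big[\prod_j(t_j+\eps)-\prod_jt_j\Big]\le\eps\bar\rho^N\sum_{i=1}^N\prod_{j\ne i}(t_j+\eps)\le\eps\bar\rho\,N2^{1-N}e^{2\bar\rho w\sqrt N}\le C\eps .\qedhere
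\]
\end{proof}

\begin{proposition}\label{prop:player}
We have $\|\mu^\circ-(\Pi_{\sV}\otimes\id)\mu^\circ\|_{\cH}\le C(\bar\rho^N\pi_N(W)+\eps)$.
\end{proposition}

\begin{proof}
We first choose a contour that does not depend on $W$. Let $\rho_1=(\rho+\bar\rho)/2$. Choose $r_0>\max\{w+1,1/\rho_1\}$ such that the circle $|z|=r_0$ avoids $\Lambda$, and let $\Lambda_0=\Lambda\cap\{|z|<r_0\}$. This set is finite, and its points have modulus greater than $1/\rho_1$. Choose $0<r<\min\{g/2,1\}$ so that the closed discs of radius $2r$ around the points of $\Lambda_0$ are disjoint and lie in $\{1/\rho_1<|z|<r_0\}$.

Let $\gamma$ be the union of the positively oriented circles $|z|=r_0$ and $|z-c|=r$, $c\in\Lambda_0$. Then
\begin{equation}\label{eq:contour}
|z|\ge1/\rho_1\quad\text{and}\quad\dist(z,\Sigma)\ge r\qquad\text{for all }z\in\gamma .
\end{equation}
Set $\tilde F(z)=F(z)$ on the large circle, and $\tilde F(z)=F(c)-F(z)$ on the circle around $c$. We claim that
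\begin{equation}\label{eq:cauchy}
F(\lambda)=\frac1{2\pi\mathrm i}\int_\gamma\frac{\tilde F(z)}{z-\lambda}\,dz,\qquad\lambda\in\Sigma .
\end{equation}
Indeed, $F$ is holomorphic near the closed region between the large circle and the small ones. If $\lambda\notin\Lambda$, then $\lambda$ lies in the interior of this region. The terms with $F(z)$ then give $F(\lambda)$ by Cauchy's formula, and the constant terms $F(c)$ give zero. If $\lambda=c\in\Lambda_0$, then $\lambda$ lies outside the region. The terms with $F(z)$ then give zero, and the constant terms give $F(c)$.

Pairing with each $\varphi_j$ and using \eqref{eq:cauchy}, we obtain
\begin{equation}\label{eq:representation}
\mu^\circ=\sum_{i=1}^d\frac1{2\pi\mathrm i}\int_\gamma(z-\W)^{-1}m_i\otimes\tilde F(z)e_i\,dz .
\end{equation}
As before, we may assume $\eps\le\min\{r/2,1/(2\bar\rho)\}$. For $z\in\gamma$, \eqref{eq:contour} gives $\|(z-\W)^{-1}\|_{\op}\le1/r$. Hence $\|(z-\tilde\W)^{-1}\|_{\op}\le2/r$, and the two resolvents differ by at most $2\eps/r^2$. By \eqref{eq:inclusion} and Lemma \ref{lem:krylov},
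\[
\dist\big((z-\W)^{-1}m_i,\sV\big)\le\frac{2\eps}{r^2}+\frac2r\,\rho_1^Ne^{2(w+1)\sqrt N/r}\,\mathsf a_N(\tilde\W,m_i)\le C\eps+C\bar\rho^N\mathsf a_N(\tilde\W,m_i),
\]
where we used $\rho_1<\bar\rho$. Now apply Lemma \ref{lem:product} and integrate in \eqref{eq:representation}.
\end{proof}

\subsection{Convergence analysis to Nash equilibrium}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound on the slope follows from Proposition \ref{prop:slope}. Write $\delta=\bar\rho^N\pi_N(W)+\eps$, and let $\mathcal R(x)=x-b-(\W\otimes\cL)x$ be the exact residual. By \eqref{eq:tensor} and Lemma \ref{lem:errors}, for all $x\in\sV\otimes\sU$,
\begin{equation}\label{eq:perturb}
\|\hat b-b\|_{\cC}+\|(\hat\W\otimes\hat\cL-\W\otimes\cL)x\|_{\cC}+\|(\hat\W\otimes\hat\cG-\W\otimes\cG)x\|_{\cC}\le C\eps(1+\|x\|_{\cH}).
\end{equation}

Let $x^\circ=(\Pi_{\sV}\otimes\Pi_{\sU})\mu^\circ$. Then $\|x^\circ\|_{\cH}\le C$, and Propositions \ref{prop:time} and \ref{prop:player} give $\|x^\circ-\mu^\circ\|_{\cH}\le C\delta$. Since $\mathcal R(\mu^\circ)=0$, we have $\|\mathcal R(x^\circ)\|_{\cH}\le C\delta$. By \eqref{eq:perturb} and the minimality of $\hat x$,
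\[
\Theta(\hat x)\le\Theta(x^\circ)\le C\delta^2 .
\]
In particular $\eps\|\hat x\|_{\cH}\le C\delta$, so the right-hand side of \eqref{eq:perturb} at $x=\hat x$ is at most $C\delta$. It follows that $\|\mathcal R(\hat x)\|_{\cH}\le\Theta(\hat x)^{1/2}+C\delta\le C\delta$. By Lemma \ref{lem:stability}, there is a solution $\mu^*$ of \eqref{eq:fixed} with $\|\hat x-\mu^*\|_{\cH}\le C\delta$.

By Proposition \ref{prop:NE}, $\mu^*$ is the mean of an NE with intercept $G^*=(\W\otimes\cG)\mu^*$. Finally,
\begin{align*}
G-G^*&=(\hat\W\otimes\hat\cG-\W\otimes\cG)\hat x+(\W\otimes\cG)(\hat x-\mu^*),\\
\mu-\mu^*&=\hat b-b+(\hat\W\otimes\hat\cL-\W\otimes\cL)\hat x+(\W\otimes\cL)(\hat x-\mu^*).
\end{align*}
By \eqref{eq:tensor} and \eqref{eq:perturb}, both have $\cC$-norm at most $C\delta$.
\end{proof}

\subsection{Analysis of the lower bound}\label{sec:lower}

Throughout this section $\rho>0$.

\subsubsection{Equilibria on a chain}

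The first lemma shows that the equilibrium intercept has a component of size at least a constant times $(\rho a)^M$ at the far end of a chain with $M$ links of strength $a$.

\begin{lemma}\label{lem:chain}
Let $w>0$. There are $i\in\{1,\dots,d\}$, integers $M_0>\nu\ge0$ and $c_2>0$ with the following property. Let $M\ge M_0$ and $a>0$, with $2Ma^2\le w^2$. Let $W$ be a graphon with $\|\W\|_{\op}<1/\rho$, and let $v_0,\dots,v_M\in L^2(I)$ be orthonormal functions with
\begin{equation}\label{eq:chain}
\W v_j=a(v_{j-1}+v_{j+1}),\qquad0\le j\le M,\qquad v_{-1}=v_{M+1}\coloneqq0 .
\end{equation}
Then the game with $m=v_0e_i$ has a unique NE, and
\[
\|(\Pi\otimes\id)G^*\|_{L^2_B}\ge c_2(\rho a)^M,
\]
where $\Pi$ is the orthogonal projection onto $\spn\{v_{M-\nu},\dots,v_M\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the intercept has a pole of modulus $1/\rho$.}
Fix $c\in\Lambda$ with $|c|=1/\rho$. For $z\notin\Lambda$, view $F(z)$ as a matrix-valued path. By Lemma \ref{lem:volterra}(4), $F(z)_T=Y_T\Delta(z)^{-1}$. This is unbounded as $z\to c$, because $\det\Delta(c)=0$. On the other hand, $F(z)=Y+z\cL F(z)$ means that
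\[
\partial_tF(z)=(A_*+z\bar A)F(z)+B\,z\cG F(z),\qquad F(z)_0=I_d .
\]
By Gronwall's inequality, the meromorphic function $z\mapsto z\cG F(z)$, with values in $L^2([0,T],\mathbb C^{k\times d})$, must also be unbounded near $c$. So it has a pole at $c$. Its leading Laurent coefficient is nonzero. Hence there are an index $i$ and a unit vector $\psi\in L^2([0,T],\R^k)$ such that
\[
f(z)\coloneqq\int_0^T\psi_t^\top\big(z\cG F(z)e_i\big)_t\,dt
\]
has a pole at $c$.

The function $f$ is holomorphic in $|z|<1/\rho$ and has finitely many poles in $|z|\le2/\rho$. We can therefore choose a complex polynomial $\mathsf p$ such that
\begin{equation}\label{eq:pole}
\mathsf p(z)f(z)=\frac1{c-z}+h(z),
\end{equation}
with $h$ holomorphic near $\{|z|\le2/\rho\}$. Let $\nu$ be the degree of $\mathsf p$. All these choices depend only on the coefficients.

\emph{Step 2: the resolvent of the chain.}
Let $\mathsf J$ be the matrix with indices $0,\dots,M$ that has entries $a$ next to the diagonal and zeros elsewhere. Its spectrum is symmetric about zero, $\|\mathsf J\|_{\op}\le2a$, and $\operatorname{tr}\mathsf J^2=2Ma^2\le w^2$. Take $M\ge4\rho^2w^2$, so that $(2a\rho)^2\le1/2$. By Cramer's rule,
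\[
\big((z-\mathsf J)^{-1}\big)_{M0}=\frac{a^M}{\det(z-\mathsf J)}=\frac{a^M}{z^{M+1}}\prod_{\lambda\in\sigma(\mathsf J),\,\lambda>0}\Big(1-\frac{\lambda^2}{z^2}\Big)^{-1}.
\]
For $|z|\ge1/\rho$, the numbers $\lambda^2/|z|^2$ in this product are at most $1/2$, and their sum is at most $\rho^2w^2/2$. The modulus of the product thus lies between $e^{-\rho^2w^2}$ and $e^{\rho^2w^2}$. Use this bound at $z=c$, and in Cauchy's formula for $h(\mathsf J)$ on the circle $|z|=2/\rho$. By \eqref{eq:pole},
\begin{equation}\label{eq:corner}
\big|(\mathsf p(\mathsf J)f(\mathsf J))_{M0}\big|\ge(\rho a)^M\Big(\rho e^{-\rho^2w^2}-2^{-M}e^{\rho^2w^2}\max_{|z|=2/\rho}|h(z)|\Big)\ge\frac\rho2e^{-\rho^2w^2}(\rho a)^M
\end{equation}
for all $M\ge M_0$, if $M_0$ is large enough.

\emph{Step 3: conclusion.}
Since $\sigma(\W)\cap\Lambda=\emptyset$, the operators $(\id-\lambda_j\cL)^{-1}$ exist and are uniformly bounded. So \eqref{eq:fixed} has the unique solution \eqref{eq:mucirc}. By Proposition \ref{prop:NE} and \eqref{eq:chain}, the function $\alpha\mapsto\int_0^T\psi_t^\top G^{*,\alpha}_t\,dt$ equals $f(\W)v_0=\sum_{j=0}^Mf(\mathsf J)_{j0}\,v_j$.

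The last row of $\mathsf p(\mathsf J)$ is supported on the indices $M-\nu,\dots,M$. Its norm is at most $C_{\mathsf p}\coloneqq\max_{|z|\le1/\rho}|\mathsf p(z)|$. By the Cauchy--Schwarz inequality,
\[
\big|(\mathsf p(\mathsf J)f(\mathsf J))_{M0}\big|\le C_{\mathsf p}\Big(\sum_{j=M-\nu}^M|f(\mathsf J)_{j0}|^2\Big)^{1/2}\le C_{\mathsf p}\|(\Pi\otimes\id)G^*\|_{L^2_B}.
\]
Together with \eqref{eq:corner}, this proves the lemma.
\end{proof}

\subsubsection{Hiding the chain}

Let $\mathsf r_l(\alpha)=(-1)^{\lfloor2^l\alpha\rfloor}$, $l\ge1$, be the Rademacher functions. They are independent uniform signs under Lebesgue measure. Equip $\{\pm1\}^{M+1}$, with coordinates $x_0,\dots,x_M$, with the uniform measure.

Call a symmetric kernel $\Omega$ on $\{\pm1\}^{M+1}$ a \emph{template} if, for each $j<M$, its integral operator maps functions of $x_0,\dots,x_j$ to functions of $x_0,\dots,x_{j+1}$. Given indices $1=l_0<l_1<\dots<l_M$, define
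\begin{equation}\label{eq:embed}
v_j\coloneqq\mathsf r_{l_j},\qquad v\coloneqq(v_0,\dots,v_M),\qquad W(\alpha,\beta)\coloneqq\Omega(v(\alpha),v(\beta)).
\end{equation}
Then $W$ is a step graphon, and its norms and singular values do not depend on the indices. Neither does $v_0=\mathsf r_1$.

\begin{lemma}\label{lem:hide}
Let $M>N$ and $\tau>0$. Fix a template $\Omega$, an initial mean $m$ and an $N$-round algorithm. There are indices $l_1<\dots<l_M$ and an oracle for the graphon \eqref{eq:embed} such that, with probability at least $9/10$, the output satisfies $\|(\Pi\otimes\id)G\|_{L^2_B}\le\tau$. Here $\Pi$ is the orthogonal projection onto $\spn\{v_{N+1},\dots,v_M\}$.
\end{lemma}

\begin{proof}
On $L^2(I)$, let $\mathsf E_j$ be the conditional expectation given $v_0,\dots,v_j$, and let $\mathsf D_l$ be the conditional expectation given $\mathsf r_1,\dots,\mathsf r_l$. As $l\to\infty$, $\mathsf D_l$ converges to the identity strongly, hence uniformly on compact sets. A continuous flow $f$ has compact range, so $\|f-\mathsf D_lf\|_{\cC}\to0$. Likewise $\|G-\mathsf D_lG\|_{L^2_B}\to0$ for every square-integrable $G$.

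Consider an auxiliary run in which the $n$-th answer is $\W\mathsf E_{n-1}f^{(n)}$, whatever the tolerance. Because $\Omega$ is a template, the operator $\W\mathsf E_{n-1}$ depends only on $l_0,\dots,l_n$. By induction, $(f^{(n)},\omega_n)$ depends only on the seed and $l_0,\dots,l_{n-1}$. The output $G$ depends only on the seed and $l_0,\dots,l_N$.

Convergence for every value of the seed implies convergence in probability. We can therefore choose deterministic indices $l_1<\dots<l_{N+1}$, one after the other, so large that each of the events
\begin{equation}\label{eq:events}
\|\W\|_{\op}\,\|f^{(n)}-\mathsf D_{l_n-1}f^{(n)}\|_{\cC}\le\omega_n\quad(1\le n\le N),\qquad\|G-\mathsf D_{l_{N+1}-1}G\|_{L^2_B}\le\tau
\end{equation}
fails in the auxiliary run with probability at most $1/(10(N+1))$. Choose the remaining indices arbitrarily.

Let the oracle answer the $n$-th query with $\W\mathsf E_{n-1}f^{(n)}$ if this respects the tolerance, and with $\W f^{(n)}$ otherwise. We have $\W=\W\mathsf E_M$, and $\mathsf E_M\mathsf D_{l_n-1}=\mathsf E_{n-1}$ by independence. Hence $\W\mathsf E_{n-1}=\W\mathsf D_{l_n-1}$. On the intersection of the events \eqref{eq:events}, all auxiliary answers therefore respect the tolerances, and the actual run coincides with the auxiliary run. Since $\Pi\mathsf D_{l_{N+1}-1}=0$, the last event gives the claim.
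\end{proof}

\subsubsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $i,\nu,M_0,c_2$ from Lemma \ref{lem:chain}, and let $m=\mathsf r_1e_i$. In all three cases $2Ma^2\le w^2$. We construct a template for which \eqref{eq:embed} satisfies \eqref{eq:chain} and the required constraint.

In cases (i) and (ii), let
\[
\Omega(x,y)=a\sum_{j=1}^M(x_jy_{j-1}+x_{j-1}y_j).
\]
This is a template, and \eqref{eq:chain} holds. The operator $\W$ has rank at most $M+1$, with $\|\W\|_{\op}\le2a$ and $\|\W\|_{\HS}^2=2Ma^2$. The constraints follow from the choice of $a$.

In case (iii), let
\[
\Xi(x,y)=\operatorname{Im}\prod_{j=1}^M\Big(1+\frac{\mathrm i\,x_jy_{j-1}}{\sqrt M}\Big),\qquad\Omega(x,y)=\frac\theta2+\frac\theta8\big(\Xi(x,y)+\Xi(y,x)\big).
\]
Since $|\Xi|\le(1+1/M)^{M/2}<2$, we have $0\le\Omega\le\theta$. For a set $S$ of indices, write $\chi_S(x)=\prod_{j\in S}x_j$. Expanding the product gives
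\[
\Xi(x,y)=\sum_{S\subset\{1,\dots,M\},\ |S|\text{ odd}}(-1)^{(|S|-1)/2}M^{-|S|/2}\chi_S(x)\chi_{S-1}(y).
\]
Thus the operator with kernel $\Omega$ maps constants to constants. For $S\ne\emptyset$, it maps $\chi_S$ to a linear combination of $\chi_{S+1}$ and $\chi_{S-1}$, where shifts that leave $\{0,\dots,M\}$ are omitted. So $\Omega$ is a template. The terms with $|S|=1$ give \eqref{eq:chain} with $a=\theta/(8\sqrt M)$.

In each case $\|\W\|_{\op}\le1/\rho-g$ once $N$ is large. Every point of $\Lambda$ has modulus at least $1/\rho$, so $\gap(W)\ge g$. Since $M-\nu=N+1$, Lemmas \ref{lem:chain} and \ref{lem:hide} concern the same projection $\Pi$. Apply the latter with $\tau=\frac12c_2(\rho a)^M$. With probability at least $9/10$,
\[
\|G-G^*\|_{L^2_B}\ge\|(\Pi\otimes\id)G^*\|_{L^2_B}-\|(\Pi\otimes\id)G\|_{L^2_B}\ge\tfrac12c_2(\rho a)^M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
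Run Algorithm \ref{algo} with exact single-player evaluations and tolerances $\omega_n=\eps/\sqrt N$, using the value of each answer at time zero. This is an $N$-round algorithm, and each of its runs is $\eps$-accurate. Let $\eps\to0$ in Theorem \ref{thm:main}, and apply case (i) of Theorem \ref{thm:lower}. For every $\bar\rho>\rho$ and all large $N$,
\[
c_1\Big(\frac{\rho w}{\sqrt{2(N+\nu+1)}}\Big)^{N+\nu+1}\le\mathsf e_N(\mathfrak G_2(w,g))\le C\Big(\frac{\bar\rho w}{\sqrt{2N}}\Big)^N .
\]
Taking $N$-th roots, and letting first $N\to\infty$ and then $\bar\rho\downarrow\rho$, shows that $\sqrt{2N}\,\mathsf e_N^{1/N}\to\rho w$.

On $\mathfrak G_p(w,g)$ we have $\|W\|_{L^2(I^2)}\le w$. The inequality of arithmetic and geometric means also gives $s_1\cdots s_N\le(wN^{-1/p})^N$. By Theorem \ref{thm:main} and case (ii) of Theorem \ref{thm:lower},
\[
\log(1/\mathsf e_N)=\frac Np\log N+O(N).
\]
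For $\mathfrak G_{[0,1]}(g)$ the same relation holds with $p=2$, by Theorem \ref{thm:main} and case (iii) with $w=1$ and $\theta=\min\{1,1/\rho-g\}$. Inverting this relation gives the stated numbers of rounds.
\end{proof}

\end{document}
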